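# What a Perfect Audit Protects in Iterative Text Curation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large corpora are curated through revisions, which are accepted when enough of their edits are found correct. When words repeat, edits that are correct one at a time can be harmful together. We ask how far a text can drift if every edit of every revision is verified by an error-free oracle. For every true text and every starting version, we determine the reachable texts exactly. A *core*, computable in polynomial time, can never be deleted, and everything between its tokens can be rewritten over the local vocabulary. For a random text of length $N$ with random omissions, the core jumps from almost none of the starting version to almost all of it as the collision entropy per token crosses $2\log\log N$. For a uniform vocabulary, the critical number of symbols has order $(\log N/\log\log N)^2$.

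## 1 Introduction

A corpus that is too large to proofread can still be improved by checking the changes made to it. Yrjänäinen, Jonasson and Magnusson (2025) formalize this practice. Each revision is split into unit edits, and an oracle reports whether a sampled edit, applied alone, moves the data closer to the truth. They obtain convergence to error-free data in a model where the effects of edits add up. For text, their Theorem 3.6 requires that no element is repeated or out of order, and their Remark 3.7 suggests grouping words into chunks long enough to be distinct.

Ordinary text repeats itself, and additivity then fails. Suppose that the truth is *day after day*.

| Current text | Errors | Next revision | Errors after any one of its edits |
|---|---|---|---|
| *after* | 2 | insert *day day* in front | 1 |
| *day day after* | 2 | delete all three words | 1 |
| (empty) | 3 | | |

Every edit is correct, yet the only word we had is lost. If the truth is *day after tomorrow*, no revisions made of correct edits can remove *after*. This raises our question: **which parts of a text does a perfect audit protect?**

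Interference between simultaneous improvements is familiar from parallel coordinate descent (Bradley et al., 2011). Our question is analogous to that of McKelvey (1976), who asked where a sequence of majority votes can lead. Closest to it is work on the stable parts of optimal alignments (Naor and Brutlag, 1994; Hauser and Matzinger, 2013; Lember et al., 2014). In particular, Ganesh and Sy (2020) show that a random binary string and a lightly corrupted copy have an optimal alignment close to the true one. These results concern one fixed pair of strings. Here the text changes, and each accepted revision alters which edits count as correct. We know of no earlier description of the resulting reachable set.

### 1.1 Our Contributions

1. **Exact characterization:** We describe all texts reachable under a perfect audit, with no assumption on repetition or order (Theorem 3.1).
2. **Phase transition:** For i.i.d. sources with random omissions, protection begins at collision entropy $(2+o(1))\log\log N$ (Theorems 3.4 and 3.5). Making all tokens distinct takes entropy about $2\log N$.
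3. **Critical vocabulary:** For uniform sources, we locate the transition up to a constant factor in the vocabulary size. Below it, every text over the vocabulary is reachable (Corollary 3.6).

## 2 Curation Under a Perfect Audit

A text is a finite sequence of *tokens*, each carrying a *symbol*. We consider the strictest form of the curation cycle, in which all edits are checked and none may fail.

### Step 1: Fix the Truth and the Prototype

The true text $S^\star$ has positions $1,\dots,N$, and the starting version is $S_0$. An *alignment* of a text $X$ is an order-preserving matching of some of its tokens to positions of $S^\star$ with the same symbols. Let $L(X)$ be the largest size of an alignment, and call alignments of that size *optimal*. The number of errors is the insertion–deletion distance
$$d(X,S^\star)=|X|+N-2L(X).$$

### Step 2: Propose a Revision

The proposer submits a set of token deletions and token insertions. Our constructions use only pure deletions or pure insertions, which are shortest edit scripts. Our protection results hold for arbitrary scripts.

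### Step 3: Check Every Edit

An edit is *correct* if applying it alone decreases the distance to $S^\star$. Thus an insertion is correct exactly when it increases $L$. A deletion is correct exactly when some optimal alignment avoids the deleted token.

A revision is *flawless* if all its edits are correct. We write $\mathcal R(S_0)$ for the set of texts reachable from $S_0$ by finitely many flawless revisions.

## 3 Theoretical Guarantees

A *frame* $F$ is an alignment of $S_0$, not necessarily optimal. Its pairs, called *anchors*, cut the two texts as
$$S_0=G_0f_1G_1\cdots f_mG_m,\qquad S^\star=W_0f_1W_1\cdots f_mW_m .$$
We call $G_k$ a *gap* and $W_k$ its *window*. Either may be empty. A token in a gap is *native* if its symbol occurs in that gap's window, and *foreign* otherwise.

- The *skeleton* of $F$ is $S_0$ with all native gap tokens removed.
- A *filling* of $F$ is the skeleton with any native tokens inserted anywhere in its gaps.
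- $\mathcal L(F)$ is the set of fillings with any subset of their foreign tokens removed.

In each of these texts the tokens $f_1,\dots,f_m$ remain marked, so $F$ is an alignment of it. Such a text is *critical* if it has an optimal alignment that does not contain $F$. The frame is *rigid* if no text in $\mathcal L(F)$ is critical. The empty frame is always rigid.

**Theorem 3.1.** *For all $S^\star$ and $S_0$, there is a rigid frame $F^\star$ containing every rigid frame, and*
$$\mathcal R(S_0)=\mathcal L(F^\star).$$
*We call $F^\star$ the core. It is computable from $S^\star$ and $S_0$ in polynomial time.*

*Proof.* **Rigid frames confine the process.** Let $F$ be rigid and $Y\in\mathcal L(F)$. Every optimal alignment of $Y$ contains $F$, so deleting an anchor is incorrect. If inserting a token $x$ is correct, an optimal alignment of $Y+x$ uses $x$. Removing that pair leaves an optimal alignment of $Y$, which contains $F$. Hence $x$ was matched inside the window of its own gap, and is native. Flawless revisions therefore keep the anchors and never leave $\mathcal L(F)$. Since $S_0\in\mathcal L(F)$,
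$$\mathcal R(S_0)\subseteq\mathcal L(F). \tag{1}$$

**Four observations.** Call a pair *forced* in a text if it belongs to all optimal alignments of that text. Call a filling of $F$ *ample* if it contains $S^\star$ as a subsequence and all its forced pairs belong to $F$.

1. *If $F$ is optimal for its skeleton, every filling is one flawless revision away from the skeleton.* Indeed, each native token alone extends $F$.
2. *A filling of $F$ is a filling of every $F'\subseteq F$.* Windows only grow, so native tokens stay native and dropped anchors become native.
3. *If $F$ is not rigid, some filling is critical.* Take a critical $Y$ and restore a missing foreign token $x$. If $Y+x$ were not critical, its optimal alignments would contain $F$ and hence avoid $x$. Then $L(Y+x)=L(Y)$, and the alignment witnessing that $Y$ is critical would be optimal for $Y+x$, a contradiction. So all foreign tokens can be restored.
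4. *Deleting any set of gap tokens from an ample filling is flawless.* Let $l_j\le r_j$ be the locations matched to position $j$ by the leftmost and rightmost embeddings of $S^\star$. For a gap token at location $x$, use $l_j$ when $l_j<x$ and $r_j$ otherwise. This is an embedding. It uses $x$ only if $l_j=r_j=x$ for some $j$, which would give a forced pair outside $F$.

**Starting frame.** Let $F$ be an optimal alignment of $S_0$. Its gaps contain no native tokens, so its skeleton is $S_0$. Append $W_kW_k$ to gap $k$, for every $k$. The embeddings through the first and through the second copies share only the anchors. This filling is therefore ample, and it is reachable by Observation 1.

**Shrinking the frame.** Suppose that $F$ has a reachable ample filling and is not rigid. We show that some $F'\subsetneq F$ also has a reachable ample filling.

We first find a reachable ample filling $X$ of $F$ that contains a critical filling $Y$. If the skeleton is critical, take it as $Y$ and take the given filling as $X$. Otherwise $F$ is optimal for the skeleton, and Observations 4 and 1 make every filling reachable. In that case take $Y$ from Observation 3, and append $W_kW_k$ to each gap to obtain $X$.

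Choose a critical text $Z$ with $Y\subseteq Z\subseteq X$ that is maximal as a subset of the tokens of $X$. It is reachable by Observation 4. Let $M$ be an optimal alignment of $Z$ that does not contain $F$. In a single revision, make two kinds of insertion into $Z$:

- Restore every token $x\in X\setminus Z$. Each is correct. Otherwise $M$ would remain optimal for $Z+x$, contradicting maximality.
- For every position of $S^\star$ unmatched by $M$, insert a new token with its symbol, placing these in order between the neighbouring tokens matched by $M$. Each alone extends $M$, so each is correct.

The result $X'$ is reachable. Let $F'$ be its set of forced pairs. Every embedding of $S^\star$ in $X$ is an embedding in $X'$, so $F'\subseteq F$. The new tokens complete $M$ to an embedding that does not contain $F$, so $F'\ne F$. That embedding contains $F'$, which shows that the new tokens are native for $F'$. By Observation 2, $X'$ is an ample filling of $F'$.

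**Conclusion.** Repeating this step ends at a rigid frame $F^\star$ with a reachable ample filling. Observations 4 and 1 give its skeleton and then all its fillings. By rigidity, no optimal alignment of a filling uses a foreign token, so any set of these can be deleted. With (1), this proves $\mathcal R(S_0)=\mathcal L(F^\star)$.

The revisions leading to the skeleton of $F^\star$ never delete a token of that skeleton. By the first part of the proof, the anchors of any rigid frame survive these revisions and belong to every optimal alignment of the skeleton. In particular they belong to $F^\star$. The algorithm is given in Appendix A.1. ∎

**Remark 3.2.** A token of $S_0$ can eventually be deleted exactly when it lies outside the core, and the core spells the unique shortest reachable text. If the core is empty, every text over the symbols of $S^\star$ is reachable.

From now on, windows are viewed as intervals of positions. A position is *free* if it lies in a window of the core. The next lemma shows how free positions spread.

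**Lemma 3.3.** *The windows of the core have the following properties.*

1. *If an interval $I$ contains a window $W$ and exactly $k\ge1$ anchor positions, then fewer than $k$ positions of $I\setminus W$ carry a symbol occurring in $W$.*
2. *Let $x$ be a free position with symbol $a$. If a nonempty window $W'$ has at least as many copies of $a$ as there are positions strictly between $x$ and $W'$, then $x\in W'$.*

*Proof.* For part 1, fill the gap of $W$ with the subsequence of $I$ formed by all symbols occurring in $W$, and leave the other gaps empty. Alignments containing the $m$ anchors have size at most $m+|W|$. Another alignment matches the inserted subsequence to its original positions and keeps the $m-k$ anchors outside $I$. If the claim failed, it would have size at least $m+|W|$, and the text would be critical.

For part 2, suppose that $x$ lies in a different window $W$. The smallest interval containing $W$ and $W'$ then violates part 1. ∎

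To study typical texts, we make two assumptions.

- **(a)** The symbols of $S^\star$ are i.i.d. on a countable alphabet $\{1,2,\dots\}$, with probabilities $p_1\ge p_2\ge\cdots$.
- **(b)** $S_0$ is obtained by omitting each position with probability $\varepsilon\in(0,1/2]$, independently of everything else. The other positions are *survivors*.

Both $p$ and $\varepsilon$ may depend on $N$. Put
$$\sigma^2=\sum_a p_a^2,\qquad H_2=-\log\sigma^2 ,$$
so that $H_2$ is the collision entropy and $\sigma^2\le p_1\le\sigma$. "With high probability" means with probability tending to one as $N\to\infty$. Matching the survivors to their own positions is an optimal alignment, which we call the *true* alignment. It contains the core, so every omitted position is free.

**Theorem 3.4.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds under (a)–(b). If*
$$\log N\le \frac{c_\delta}{\sigma}\,\log\frac{e\sigma}{p_1}, \tag{2}$$
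*then with high probability the core contains all but at most $\delta N$ survivors, and each of its windows is shorter than $\sigma^{-2}$.*

*Proof.* We drop anchors from the true alignment until it becomes rigid. The procedure resembles cumulative merging (Ménard and Singh, 2016), although here one merger can involve many windows. The comparison on a stretch where two alignments differ is the standard exchange argument, also used by Ganesh and Sy (2020).

A *collision* is an unordered pair of distinct positions with the same symbol. Let $\operatorname{col}(I)$ count the collisions within a set $I$. The *cells* of a frame are its nonempty windows and its single anchor positions. We maintain the invariant
$$\#\{\text{survivors in }W\}\le2\operatorname{col}(W)\quad\text{for every window }W. \tag{3}$$
It holds for the true alignment. For subsets of the true alignment, all gap tokens are native.

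**One merger.** Suppose that the current frame $F$ is not rigid. Take a critical text and an optimal alignment $M$ of it that does not contain $F$. Choose a maximal run of $k\ge1$ consecutive anchors absent from $M$. Let $I$ be the union of their positions and the $k+1$ adjoining windows. The anchors bordering $I$, where they exist, belong to $M$.

Each token belongs to a cell, namely its anchor position or the window of its gap. Call a pair of $M$ with position in $I$ *stray* if its token and its position belong to different cells. Both cells then lie in $I$. Replacing the stray pairs by the $k$ anchors gives another alignment, so optimality implies
$$k\le\#\{\text{stray pairs}\}. \tag{4}$$

For a stray pair at position $j$, the cell of its token contains a position $j'$ with the same symbol. Assign the collision $\{j,j'\}$ to that pair. It joins different cells, and each collision is assigned at most twice. Hence
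$$\operatorname{col}(I)\ge k/2+\sum_{W\subseteq I}\operatorname{col}(W).$$
Dropping the $k$ anchors makes $I$ a window and preserves (3).

**A typical event.** Put $\gamma=\delta/100$ and $B=\min\{N,\lfloor\gamma^2/(2048\sigma^2)\rfloor\}$. Split the positions into blocks of length $B$, the last possibly shorter. With high probability:

- (i) every full block has at least $B/4$ survivors;
- (ii) every union of at most four blocks has at most $\gamma B$ collisions.

Indeed, (2) and $p_1\ge\sigma^2$ imply $B/\log N\to\infty$. By Hoeffding's inequality, (i) fails with probability at most $Ne^{-B/8}\to0$. By Lemma A.1, with $n=4B$ and $\eta=\gamma/4$, (ii) fails with probability at most
$$N^4\exp\!\Big(-\frac{\gamma\sqrt B}{12}\log\frac{e\sigma}{p_1}\Big).$$
For large $N$, either $B=N$ or $\sqrt B\ge\gamma/(64\sigma)$. The bound therefore tends to zero when $c_\delta=\gamma^2/4000$.

**Windows stay short.** Assume (i) and (ii). We claim that all windows remain shorter than $2B$. This holds initially by (i). Suppose that some merger is the first to create a window $I$ with $|I|\ge2B$, and that $I$ meets $b$ blocks. It contains at least $\max(1,b-2)\ge b/3$ full blocks, and hence at least $bB/12$ survivors.

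All old cells beginning in one block lie within three consecutive blocks. By (3) and (ii), the old windows in $I$ contain at most $2b\gamma B$ survivors in total.

For each stray pair, record the block $x$ where its token's cell begins and the block $y$ containing its position. Both are nondecreasing along $M$, so $(x,y)$ takes fewer than $2b$ values. For each value, the assigned collisions lie within the blocks $x,x+1,x+2,y$. Thus (ii) and (4) give $k\le4b\gamma B$. Altogether $I$ has at most $6b\gamma B<bB/12$ survivors, a contradiction.

The procedure ends at a rigid frame whose windows are shorter than $2B\le\sigma^{-2}$. By (3) and (ii), it misses at most $2\gamma B\lceil N/B\rceil\le\delta N$ survivors. By Theorem 3.1, the core contains this frame. ∎

In the other direction, one rare local pattern starts a window that absorbs the rest of the text. It plays the role of the critical droplet in bootstrap percolation (Aizenman and Lebowitz, 1988).

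**Theorem 3.5.** *There is an absolute constant $C$ such that the following statements hold with high probability under (a)–(b).*

1. *If*
$$\log N\ge\frac{C}{\sigma\sqrt\varepsilon}\,\log^2\frac{2}{\varepsilon\sigma}, \tag{5}$$
*then one window of the core contains all but at most $\log^3N$ positions.*
2. *If $p$ is uniform on $q\ge2$ symbols and $\log N\ge C\sqrt q\,\log(q/\varepsilon)$, then the core is empty.*

*Proof.* Put $z_i=i(i+1)/2$. An *$s$-seed* is an interval of length $z_s$ in which the relative positions $z_1,\dots,z_s$ are omitted and carry symbol $1$. Exactly $i$ positions separate $z_i$ from $z_{i+1}$, and a window containing $z_1,\dots,z_i$ has at least $i$ copies of symbol $1$. By Lemma 3.3(2) and induction, every seed lies in a single window. A given interval of length $z_s$ is an $s$-seed with probability $(\varepsilon p_1)^s$.

We prove part 1 here and part 2 in Appendix A.3.

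**Frequent symbols.** Let $\ell=\log(2/(\varepsilon\sigma))$. Since $p_j\le1/j$, the indices $j>2/\sigma^2$ contribute at most $\sigma^2/2$ to $\sum_jp_j^2$. Also $\sum_{j\le2/\sigma^2}1/j\le2\ell$. Hence some $h$ satisfies
$$\kappa:=hp_h^2\ge\frac{\sigma^2}{4\ell}.$$
From $hp_h\le1$ we get $p_h\ge\kappa$ and $h\le1/\kappa$.

Let $s$ be least with $z_s\ge C_0\ell/(\varepsilon\kappa)$, where $C_0\ge6$ is an absolute constant fixed below. Then $s\le z_s/2$ and $s=O(\ell/(\sigma\sqrt\varepsilon))$. If $C$ is large enough, (5) gives
$$(\varepsilon p_1)^s\ge e^{-2\ell s}\ge N^{-1/4}.$$
It also bounds $z_s$ and $1/\kappa$ by fixed powers of $\log N$.

**Local growth.** Let $n_1=\lfloor\sqrt N\rfloor$. Take a segment of length $2n_1$, number its positions from $1$, and condition on an $s$-seed at its start. For $z_s\le n\le n_1$, let $A_n$ be the event that both of the following hold:

- each of the symbols $1,\dots,h$ occurs at least $np_h/4$ times in $[1,n]$;
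- among the $\lceil np_h/4\rceil$ positions after $n$, one is omitted and carries one of these symbols.

At least $n/2$ positions of $[1,n]$ are unaffected by the conditioning. By the Chernoff bound,
$$P(A_n^c)\le he^{-np_h/16}+e^{-\varepsilon\kappa n/4}\le\frac2\kappa\, e^{-\varepsilon\kappa n/16}.$$
The sum over $n\ge z_s$ is at most $64\varepsilon^{-1}\kappa^{-2}e^{-C_0\ell/16}$. Since $\varepsilon^{-1}\kappa^{-2}=e^{O(\ell)}$, this is at most $1/2$ for a suitable $C_0$.

If $[1,n]$ lies in a window and $A_n$ holds, Lemma 3.3(2) extends that window past $n$. So the seed and all the events $A_n$ together give a window with at least $n_1\kappa/4$ copies of symbol $1$. They occur with probability at least $N^{-1/4}/2$, independently in each of $\lfloor\sqrt N/2\rfloor$ disjoint segments. With high probability they occur in some segment.

**Global growth.** Put $g=\lceil2\log N/(\varepsilon p_1)\rceil$. With probability at least $1-1/N$, every $g$ consecutive positions contain an omitted copy of symbol $1$. By (5) with $C\ge2$, we have $g-1\le\frac12\log^3N<n_1\kappa/4$ for large $N$. Lemma 3.3(2) now extends the window to each successive omitted copy of symbol $1$, in both directions. At most $g-1$ positions remain at either end. ∎

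**Corollary 3.6.** *Assume (a)–(b) with $\varepsilon$ fixed. For every fixed $\beta>0$, in probability,*
$$\frac{|F^\star|}{N}\longrightarrow\begin{cases}0&\text{if }H_2\le(2-\beta)\log\log N,\\[2pt]1-\varepsilon&\text{if }H_2\ge(2+\beta)\log\log N.\end{cases}$$
*For a uniform source on $q\ge2$ symbols, put $q_N=(\log N/\log\log N)^2$. If $q/q_N\to\infty$, then $|F^\star|/N\to1-\varepsilon$ in probability. If $q/q_N\to0$, then with high probability every text over the $q$ symbols is reachable.*

*Proof.* We have $1/\sigma=e^{H_2/2}$. The first entropy condition implies (5) for large $N$, and the second implies (2) for every $\delta$. The proportion of survivors tends to $1-\varepsilon$.

In the uniform case, $\sigma^{-1}\log(e\sigma/p_1)\ge\frac12\sqrt q\log q$, so $q/q_N\to\infty$ implies (2) for every $\delta$. If $q/q_N\to0$, then $\sqrt q\log(q/\varepsilon)=o(\log N)$, and all symbols occur in $S^\star$ with high probability. Apply Theorem 3.5(2) and Remark 3.2. ∎

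**Remark 3.7.** Using chunks of $K$ i.i.d. words as tokens multiplies $H_2$ by $K$. The expected number of collisions is $\binom N2e^{-H_2}$, so eliminating them takes $K$ of order $\log N$. When omissions and edits act on chunks, Corollary 3.6 shows that order $\log\log N$ is necessary and sufficient to protect almost all surviving content. No fixed chunk length suffices as $N$ grows.

**Remark 3.8.** Tokens whose symbols are absent from $S^\star$ are never matched and do not affect rigidity. The bounds on the core therefore also hold if omitted words are replaced by OCR non-words, or if such non-words are inserted anywhere.

## 4 Examples

### 4.1 One Missing Passage

Let $S^\star=UWV$ and $S_0=UV$, where the missing passage $W$ contains every symbol of $S^\star$. The whole text can then be erased by explicit revisions. Write $V=aV'$, and let $\mu\ge1$ count the copies of $a$ in $W$.

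1. Insert $\mu+1$ copies of $a$ between $U$ and $V$. Each alone can be matched in $W$.
2. Delete the whole run from $Ua^{\mu+2}V'$. After cancelling the common prefix and suffix, the run is compared with $Wa$, which has only $\mu+1$ copies of $a$. Each deletion is therefore correct.

The missing passage has grown to $Wa$. Repeating this on both sides reaches the empty text. In particular, two suitably placed omissions expose the whole of any nonconstant binary text.

The two revisions have $\mu+1$ and $\mu+2$ edits, and are applied to texts with $|W|$ and $|W|-\mu+1$ errors. So whenever $\mu<|W|/2$, neither has more edits than there are errors. Each changes only the length of one run, so every shortest diff receives the same verdicts.

### 4.2 An Oracle That Avoids the Problem

Order the edits $u_1,\dots,u_k$ of a revision of $X_0$, and let $X_i$ be the text with the first $i$ of them applied. Suppose that the oracle judges $u_i$ in $X_{i-1}$ rather than in $X_0$. Its verdicts then telescope:
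$$\sum_{i=1}^k\big(d(X_i,S^\star)-d(X_{i-1},S^\star)\big)=d(X_k,S^\star)-d(X_0,S^\star).$$
This is the familiar identity for marginal contributions (Shapley, 1953). A uniform sample of these verdicts estimates the average effect per edit without bias, for every text. In the opening example, the second inserted *day* would be judged incorrect.

## 5 Conclusion

An audit that judges each edit against the old version protects exactly the core. With random omissions, the core is negligible below collision entropy $2\log\log N$ and contains almost all surviving content above it. Even then, the gaps of nonempty windows can hold arbitrarily many errors.

These results describe what an audit permits when the proposer chooses the revisions, their sizes and their edit scripts. They do not predict the behaviour of a benign proposer, and they do not contradict convergence theorems that assume additivity. The exact constant in the critical vocabulary size remains open. So does the threshold for in-vocabulary substitutions, although Theorem 3.1 covers such starting versions.

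## A Proofs and Detailed Derivations

### A.1 Computing the core

Write $\operatorname{lcs}$ for the length of a longest common subsequence. Fix a frame $F$ with $m$ anchors, and let $\Phi_k$ be the sequence of foreign tokens in gap $k$. For an interval $I$ of $S^\star$, let $I^{(k)}$ be its subsequence formed by the symbols occurring in $W_k$. We claim that, over all contents $G$ of gap $k$ allowed in $\mathcal L(F)$,
$$g_k(I):=\max_G\big[\operatorname{lcs}(G,I)-\operatorname{lcs}(G,W_k)\big]=\operatorname{lcs}(\Phi_k,I)+|I^{(k)}|-\operatorname{lcs}(I^{(k)},W_k).$$

An optimal matching of $G$ to $I$ uses at most $\operatorname{lcs}(\Phi_k,I)$ foreign tokens. Its native tokens form a subsequence $K$ of $I^{(k)}$, and
$$\operatorname{lcs}(G,W_k)\ge\operatorname{lcs}(K,W_k)\ge\operatorname{lcs}(I^{(k)},W_k)-(|I^{(k)}|-|K|).$$
This gives the upper bound. Equality holds when $G$ is the subsequence of $I$ consisting of $I^{(k)}$ together with a longest common subsequence of $I$ and $\Phi_k$.

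Consider cuts $S^\star=I_0J_1I_1\cdots J_mI_m$ into possibly empty intervals, where each $J_k$ is empty or is one position with the symbol of $f_k$. Exclude the cut given by $F$ itself. The alignments not containing $F$ are exactly those which, for some such cut, match gap $k$ within $I_k$ and match $f_k$ to $J_k$ when $J_k$ is nonempty. For gap contents $G'_0,\dots,G'_m$, the best alignment containing $F$ has size $m+\sum_k\operatorname{lcs}(G'_k,W_k)$. Hence $F$ fails to be rigid exactly when some cut satisfies
$$\sum_{k=0}^m g_k(I_k)+\sum_{k=1}^m|J_k|\ge m .$$

Dynamic programming maximizes the left side in polynomial time. Its state records $k$, the current endpoint, and whether some $J_k$ has differed from its anchor position. If the inequality holds, the maximizing gap contents give a critical text $Y$ of length at most $N+m$.

Start from an optimal alignment $F$ of $S_0$, which contains $F^\star$. While $F$ is not rigid, find such a $Y$ and an optimal alignment $M$ of it that does not contain $F$. The latter is found by forbidding each anchor pair in turn. Replace $F$ by $F\cap M$. Since $Y\in\mathcal L(F)\subseteq\mathcal L(F^\star)$, the new frame still contains $F^\star$. After at most $N$ rounds the frame is rigid, and so equals $F^\star$. ∎

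### A.2 An upper tail for collisions

**Lemma A.1.** *Let $0<\eta\le1/2$ and $\sigma\sqrt{2n}\le\eta/4$. The number $C_n$ of collisions among $n$ independent samples from $p$ satisfies*
$$P(C_n>\eta n)\le\exp\!\Big(-\frac{\eta\sqrt n}{6}\log\frac{e\sigma}{p_1}\Big).$$

*Proof.* Put $D=\sqrt{2n}$, $u=\frac12\log(e\sigma/p_1)$ and $\theta=u/D$. Then $ue^u\le e^{2u-1}=\sigma/p_1$.

Let $x_a$ count symbol $a$ among the first $i<n$ samples. If $C_i\le\eta n$, then $\sum_ax_a^2=i+2C_i\le D^2$, and in particular $\theta x_a\le u$. The next sample adds $x_a$ collisions with probability $p_a$. Using $e^y-1\le y+y^2e^y$ for $y\ge0$ and the Cauchy–Schwarz inequality,
$$\sum_ap_a(e^{\theta x_a}-1)\le\theta\sigma D+\theta^2e^up_1D^2\le2\theta\sigma D\le\theta\eta/2 .$$
Thus $\exp(\theta C_i-i\theta\eta/2)$, stopped when $C_i$ first exceeds $\eta n$, is a supermartingale for $i\le n$. Markov's inequality gives $P(C_n>\eta n)\le e^{-\theta\eta n/2}$. The claim follows from $4\sqrt2<6$. ∎

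### A.3 Proof of Theorem 3.5(2)

Put $s_0=\lceil\sqrt{6q}\rceil+1$, $n=z_{s_0}$ and $r=\lceil\log q\rceil$. Consider a segment made of consecutive intervals $I_0,\dots,I_r$, each of length $n$. Let $s_i=\lceil s_02^{-i}\rceil$, so that $z_{s_i}\ge n4^{-i}$. Condition on each $I_i$ ending in an $s_i$-seed. This event has probability $(\varepsilon/q)^{\sum_is_i}$, where
$$\sum_is_i\le2s_0+r+1=O(\sqrt q).$$

Each interval has at least $n-s_0\ge3q$ unconditioned positions. For $i\ge1$, call a position of $I_i$ *new* if its symbol is absent from $I_0,\dots,I_{i-1}$. The expected number of new positions in $I_i$ is at most $ne^{-3i}$. By Markov's inequality, their number exceeds $z_{s_i}$ with probability at most $(4/e^3)^i\le5^{-i}$. Some symbol is absent from the whole segment with probability at most $qe^{-3(r+1)}\le1/4$. Hence, with conditional probability at least $1/2$, every $I_i$ has at most $z_{s_i}$ new positions and all symbols occur. Call the segment *successful* if it has the seeds and these properties.

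In a successful segment, $I_0$ is a seed and lies in one window $W$. Suppose that $W$ contains $I_0,\dots,I_{i-1}$ and that $I_i$ contains $k\ge1$ anchors. The seed ending $I_i$ is free, so it lies after these anchors and outside $W$. Thus $|I_i\setminus W|\ge k+z_{s_i}$. At least $k$ of these positions are not new, and so carry symbols of $W$. This contradicts Lemma 3.3(1) for the interval $W\cup I_i$.

By induction, $W$ contains the whole segment, and hence every symbol. An anchor adjacent to $W$ would violate Lemma 3.3(1) with $k=1$. The core is therefore empty.

If $\log N\ge C\sqrt q\log(q/\varepsilon)$ with $C$ large enough, each segment is successful with probability at least $N^{-1/4}/2$. Its length is $O(q\log q)=O(\log^3N)$. Disjoint segments are independent, so one of them is successful with high probability. ∎
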